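# A Short Proof of the Characterization of Log-Concave Canonical Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical noise distributions (CNDs) are additive noises that meet a prescribed $f$-differential privacy guarantee exactly. Awan and Dong proved that $f$ has a log-concave CND precisely when $f$ is infinitely divisible under group privacy, and obtained this CND as a limit. We give a short, self-contained proof of their theorem. The cdf is read off from the orbit of the point $1/2$. One inequality between chord slopes then shows both that a density exists and that it is log-concave. The limit formula follows with an explicit error bound. We also show that the uniqueness clause of the theorem must refer to the whole divisible family: for a single $f$ it can fail, although it holds under a mild tail condition. Finally, we give a short proof of their result that pure DP has no multivariate CND.

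## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] limits what a published statistic can reveal about any one person. In the $f$-DP formulation of Dong et al. [2022], the limit is a *tradeoff function* $f$, which bounds the errors of every test between two adjacent databases. Awan and Vadhan [2023] introduced *canonical noise distributions* (CNDs) as additive noises that attain this bound.

Gaussian and Laplace noise are log-concave, so threshold tests are optimal against shifts of every size. A general CND lacks this property. The main theorem of Awan and Dong [2022, Theorem 3.3] identifies the guarantees that admit a log-concave CND: they are those that belong to a continuous monoid of tradeoff functions under composition. Their proof is an approximation argument resting on several earlier results about CNDs. This leads us to two questions:

> 1. Can the log-concave CND be obtained directly?  2. In what sense is it unique?

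**Our Contributions** We prove the theorem using only the Neyman–Pearson lemma and elementary facts about convex functions. Given a monoid $\{f_t\}$, we set $F(-t)=f_t(1/2)$ and check that applying $f_t$ to $F$ translates it by $t$. Convexity of $f_t$ then makes $x\mapsto F(x)-F(x-\delta)$ midpoint log-concave for every $\delta\in(0,\infty]$. The case $\delta=\infty$ produces a density, and $\delta\downarrow0$ shows that this density is log-concave. No approximating distributions, infinitesimal generator or differential equation are needed.

One clause of the original statement needs a correction. It calls the limit the unique log-concave CND for $f$, and we show by example that this is false if read literally. We prove uniqueness for the family $\{f_t\}$, which is how Awan and Dong describe the result at the start of their Section 3. We also prove the literal claim when the noise has full support and its tails are not doubly exponentially thin. Every other clause is proved as stated.

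**Organization** Section 2 fixes notation. Section 3.1 presents the characterization, and Section 3.2 treats uniqueness for a single tradeoff function. Section 4 concerns multivariate noise for pure DP, and Section 5 is a discussion. Complete proofs are in the Appendix.

**Related Work** Awan and Dong [2022] start from the existence of a CND for each $f_s$. They prove a rescaling lemma for group privacy, take a limit along $s=1/n!$, and extend from rational to real shifts. They then obtain log-concavity from Dong et al. [2022, Proposition A.3]. Our proof uses none of these steps.

The underlying classification of semigroups was found earlier in mathematical finance. Cherny and Filipović [2008, Theorem 2.1] represent semigroups of concave distortions by concave generators. They show that the generator exists through two-sided estimates on difference quotients, and then derive and integrate a differential equation. Passing from the generator to a log-concave density is a further step. Tehranchi [2017, Theorem 3.7] gives the classification in terms of log-concave densities. As we recall it, the journal version of that paper deduces it from the theorem of Cherny and Filipović; we have not compared that proof with ours in detail.

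Several of our ingredients are known. Recovering a flow from one orbit is classical [Aczél, 1966]. The formula $F(-t)=f_t(1/2)$ appears in Awan and Ramasethu [2023, Lemma 15] and, in other notation, in Tehranchi [2016, Section 2.2]. In both places $F$ is already assumed to exist and to be log-concave. For a positive differentiable density, the link between convex $f_t$ and log-concavity is Tehranchi [2016, Proposition 1.11]. Our chord inequality is a form of total positivity of order two [Karlin, 1968]. The simplification comes from applying it to the cdf before any smoothness is known, so that it supplies the smoothness as well.

## 2 Differential privacy basics

For distributions $P$ and $Q$, let
$$T(P,Q)(\alpha)=\min\{1-\mathbb E_Q\phi \mid \mathbb E_P\phi\le 1-\alpha\},\qquad \alpha\in[0,1],$$
where $\phi$ ranges over randomized tests. A function of this form is a *tradeoff function*. It is convex, continuous and non-decreasing, and it lies between $0$ and the identity $\mathrm{Id}$ [Dong et al., 2022, Proposition 2.2]. A mechanism $M$ is *$f$-DP* when $T(M(D),M(D'))\ge f$ for all adjacent databases $D,D'$.

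We use the Neyman–Pearson lemma in the following form. Let $P,Q$ have densities $p,q$, and let $0\le k<\infty$. If $q\ge kp$ on a set $A$ and $q\le kp$ off $A$, then rejecting on $A$ is optimal, that is, $T(P,Q)(P(A^c))=Q(A^c)$.

As in Awan and Dong [2022], all tradeoff functions are taken to be *symmetric*: $f=T(P,Q)=T(Q,P)$. Replacing $\phi$ by $1-\phi$ then gives
$$f(\alpha)\le\beta\iff f(1-\beta)\le 1-\alpha. \tag{1}$$
We call $f$ *nontrivial* if $f\ne\mathrm{Id}$. In that case $\mathrm{Id}-f$ is concave, non-negative and not identically zero, so
$$f(\alpha)<\alpha\ \text{ on }(0,1),\qquad\text{and}\qquad \alpha-f(\alpha)\le 1-2f(1/2)\ \text{ on }[0,1]. \tag{2}$$
For the second bound, apply concavity to the points $\alpha$ and $1-\alpha$.

### 2.1 Canonical noise distributions

Write $F^{-1}(\alpha)=\inf\{x\mid F(x)\ge\alpha\}$. A continuous cdf satisfies $F(F^{-1}(\alpha))=\alpha$ on $(0,1)$.

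**Definition 2.1** (Awan and Vadhan [2023]). A random variable $N$ with continuous cdf $F$ is a *CND* for $f$ when

1. $T(N,N+m)\ge f$ for $0\le m\le1$,
2. $T(N,N+1)=f$ on $(0,1)$,
3. $T(N,N+1)(\alpha)=F(F^{-1}(\alpha)-1)$ on $(0,1)$,
4. $F(x)+F(-x)=1$ on $\mathbb R$.

We also refer to $F$ itself as the CND. It is *log-concave* if it has a density $p$ for which $\log p:\mathbb R\to[-\infty,\infty)$ is concave.

## 3 One-dimensional CNDs

We first give the correspondence between log-concave CNDs and divisible families. We then ask whether one member of a family determines the others.

### 3.1 Infinite divisibility and log-concavity

An $f$-DP mechanism protects groups of size $k$ at level $f^{\circ k}$, the $k$-fold composition of $f$. Infinite divisibility allows the group size to be any positive real number.

**Definition 3.1** (Awan and Dong [2022]). Tradeoff functions $\{f_t\mid t\ge0\}$ form a *divisible family* when

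1. $f_s\circ f_t=f_{s+t}$ for $s,t\ge0$,
2. $f_t$ is nontrivial for $t>0$,
3. $f_t\to f_0=\mathrm{Id}$ pointwise as $t\downarrow0$.

A nontrivial $f$ is *infinitely divisible* if it belongs to such a family. After rescaling $t$, we may assume $f=f_1$.

The proof is organized around the *shift identity*
$$f_t(F(x))=F(x-t)\qquad\text{whenever } t\ge0 \text{ and } F(x)<1. \tag{3}$$

**Theorem 3.2.** *A nontrivial tradeoff function $f$ has a log-concave CND exactly when it is infinitely divisible. More precisely:*

1. *Let $F$ be a log-concave CND for $f$. The functions $f_t(\alpha)=F(F^{-1}(\alpha)-t)$, extended continuously to $[0,1]$, form a divisible family with $f_1=f$. We say that $F$ generates this family.*

2. *Let $\{f_t\}$ be a divisible family with $f_1=f$, and define*
$$F^*(-t)=f_t(1/2),\qquad F^*(t)=1-f_t(1/2),\qquad t\ge0. \tag{4}$$
*Then $F^*$ is a log-concave CND for $f$ that generates $\{f_t\}$, and $F^*(s\,\cdot)$ is a log-concave CND for $f_s$ for every $s>0$. For any choice of CNDs $F_s$ for $f_s$,*
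$$\sup_x|F_s(x/s)-F^*(x)|\le1-2f_s(1/2)\longrightarrow0\qquad\text{as }s\downarrow0.$$

3. *In the setting of part 2, $F^*$ is the only cdf $H$ such that $H(s\,\cdot)$ is a CND for $f_s$ for all $s>0$. For each $s>0$, $F^*(s\,\cdot)$ is the only log-concave CND for $f_s$ that generates $\{f_{st}\mid t\ge0\}$.*

*Proof Sketch.* Part 1 follows from the Neyman–Pearson lemma. For part 2, the monoid law shows that $F^*$ is a continuous cdf satisfying (3). Put $m_\delta(x)=F^*(x)-F^*(x-\delta)$. By (3), the ratio $m_\delta(x-t)/m_\delta(x)$ is a chord slope of $f_t$, so it is non-decreasing in $x$. With $\delta=\infty$ this makes $\log F^*$ concave, so a density exists. With $\delta\downarrow0$ it makes the density log-concave. Finally, $F_s(\cdot/s)$ agrees with $F^*$ on $s\mathbb Z$, which gives the error bound and uniqueness. ∎

**Example 3.3.** For $f_t(\alpha)=\alpha/(\alpha+e^t(1-\alpha))$, formula (4) gives $F^*(-t)=1/(1+e^t)$, the logistic distribution. For $f_t(\alpha)=\max\{\alpha-t,0\}$ it gives $U(-1/2,1/2)$. The proof needs no separate case for bounded support.

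### 3.2 A single tradeoff function need not determine its log-concave CND

By Theorem 3.2, log-concave CNDs for $f$ correspond bijectively to divisible families with $f_1=f$. There may be several. For instance, every $U(-a,a)$ with $0<a\le1/2$ is a log-concave CND for $f\equiv0$. There are also smooth examples with full support, but their tails must be extremely thin.

Let $u_n=f^{\circ n}(1/2)$, which is the mass that a CND for $f$ places below $-n$. Define
$$\kappa(f)=\liminf_{n\to\infty}\frac1n\log\log\frac1{u_n},$$
with $\kappa(f)=\infty$ if some $u_n$ is zero.

**Proposition 3.4.**

1. *If $f$ is nontrivial and $\kappa(f)=0$, then $f$ has at most one log-concave CND.*
2. *For every $\lambda>0$, some $f$ with $\kappa(f)=\lambda$ has infinitely many log-concave CNDs with smooth, positive densities.*

*Proof Sketch.* The logarithms of two candidate cdfs are concave and agree at the integers. We squeeze them between consecutive chords far out in the tail, as in Artin's [1964] proof of the Bohr–Mollerup theorem. For part 2, we perturb the density proportional to $\exp(-\cosh\lambda x)$ by a change of variable that commutes with the unit shift. ∎

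Part 1 covers Gaussian, Laplace and logistic noise at every scale. Cherny and Filipović [2008, Theorem 4.1] prove uniqueness under a condition that reads $f'(0+)>0$ in our notation. That condition implies $\kappa(f)=0$, and it excludes the Gaussian case.

## 4 Multivariate CNDs

Pure $\epsilon$-DP corresponds to $f_{\epsilon,0}(\alpha)=\max\{e^{-\epsilon}\alpha,\,1-e^\epsilon(1-\alpha)\}$. Awan and Dong [2022, Theorem 4.8] show that in dimension two or more, no additive noise meets this guarantee tightly. In particular, $f_{\epsilon,0}$ has no multivariate CND. This result is independent of Section 3, and it too has a short proof.

**Theorem 4.1.** *Fix $d\ge2$, $\epsilon>0$ and a norm on $\mathbb R^d$. No random vector $N$ satisfies both of the following:*

1. *$T(N,N+w)\ge f_{\epsilon,0}$ whenever $\|w\|\le1$,*
2. *$T(N,N+v)=f_{\epsilon,0}$ for some $v$ with $\|v\|\le1$.*

*Proof Sketch.* We find independent vectors $a,b$ such that, from almost every point, one of the steps $a,b$ does not decrease the density. This gives an infinite walk along which the density stays bounded below. But a density is summable over almost every translate of $\mathbb Za+\mathbb Zb$. ∎

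The walk is Awan and Dong's idea. Summing over the lattice replaces their use of an essential supremum and their volume estimates.

## 5 Discussion

The proof separates the roles of the hypotheses. The monoid law turns one orbit into a location family, and convexity makes that family log-concave.

Symmetry enters the construction only through the equivalence $\alpha\le F^*(t)\iff f_t(\alpha)\le1/2$ for $t\ge0$. For an asymmetric divisible family, one can take this equivalence as the definition of $F^*(t)$. The proofs of Lemmas A.1 and A.2 then apply unchanged and give a log-concave distribution satisfying (3). The brevity of the argument, compared with the generator approach, therefore does not depend on symmetry.

Proposition 3.4 shows that the hypothesis $\kappa(f)=0$ cannot be relaxed to any positive bound on $\kappa(f)$. We do not determine which individual $f$ with $\kappa(f)>0$ have a unique log-concave CND.

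## A Appendix

### A.1 Lemmas and proof for the main theorem

The first two lemmas give the hard direction. The third is the standard converse.

**Lemma A.1** (Orbit). *For a divisible family $\{f_t\}$, the function $F=F^*$ in (4) is a continuous cdf satisfying (3). Moreover,*
$$0\le F(x)-F(x-t)\le1-2f_t(1/2)\qquad(x\in\mathbb R,\ t>0). \tag{5}$$

*Proof.* Since $f_{s+t}=f_s\circ f_t\le f_t$, the function $F$ is non-decreasing. We claim that $f_t(F(x))\le F(x-t)$, with equality if $F(x)<1$.

- If $x\le0$, both sides equal $f_{t-x}(1/2)$.
- If $x\ge t$, note that (1) gives $\alpha\le F(y)\iff f_y(\alpha)\le1/2$ for all $y\ge0$. Hence
$$\alpha\le F(x)\iff f_{x-t}(f_t(\alpha))\le1/2\iff f_t(\alpha)\le F(x-t).$$
Taking $\alpha=F(x)$ gives the inequality. If $F(x)<1$, letting $\alpha\downarrow F(x)$ gives the reverse inequality.
- If $0<x<t$, the previous case gives $f_x(F(x))\le1/2$, with equality if $F(x)<1$. Apply $f_{t-x}$ to both sides.

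The claim contains (3), and together with (2) it gives (5). Since $f_t(1/2)\to1/2$ as $t\downarrow0$, the bound (5) shows that $F$ is continuous. If either limit $F(\pm\infty)$ lay in $(0,1)$, it would be a fixed point of $f_1$ by (3), contradicting (2). As $F(0)=1/2$, the limits are $0$ and $1$. ∎

**Lemma A.2** (Chords). *Suppose that a continuous cdf $F$ satisfies (3) for a divisible family. Then $\log F$ is concave on the open interval $J=\{0<F<1\}$, and $F$ has a log-concave density.*

*Proof.* For $\delta\in(0,\infty]$, put $m_\delta(y)=F(y)-F(y-\delta)$, so that $m_\infty=F$. By (2) and (3), $m_\delta>0$ on $J$.

Fix $t>0$. For $y\in J$, identity (3) and $f_t(0)=0$ show that $m_\delta(y-t)/m_\delta(y)$ is the slope of the chord of $f_t$ over $[F(y-\delta),F(y)]$. Both endpoints are non-decreasing in $y$ and $f_t$ is convex, so this slope is non-decreasing in $y$. Comparing $y=x$ with $y=x+t$ gives
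$$m_\delta(x-t)\,m_\delta(x+t)\le m_\delta(x)^2\qquad\text{whenever }x\pm t\in J. \tag{6}$$

First take $\delta=\infty$. Then $\log F$ is continuous and midpoint concave on $J$, hence concave. A concave function on an open interval is locally Lipschitz and has a finite, left-continuous left derivative. So $F=e^{\log F}$ has these properties on $J$. Its left derivative $p$, extended by zero outside $J$, is therefore a density for $F$.

Now divide (6) by $\delta^2$ and let $\delta\downarrow0$. This gives $p(x-t)p(x+t)\le p(x)^2$. Repeated bisection yields
$$p(\theta x+(1-\theta)y)\ge p(x)^\theta p(y)^{1-\theta}$$
for $x,y\in J$ and dyadic $\theta\in(0,1)$. Left-continuity of $p$ extends this to every $\theta\in(0,1)$. ∎

**Lemma A.3** (Threshold tests). *Let $N\sim F$ be symmetric about zero with a log-concave density $p$, and put $f_t=T(N,N+t)$. Then (3) holds, $\{f_t\}$ is a divisible family, and $F(s\,\cdot)$ is a log-concave CND for $f_s$ for every $s>0$.*

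*Proof.* If $F(x)=0$, both sides of (3) vanish. If $0<F(x)<1$, then $p(x)>0$, and we set $k=p(x-t)/p(x)$. Log-concavity gives $p(y-t)\ge kp(y)$ for $y>x$ and $p(y-t)\le kp(y)$ for $y\le x$. By the Neyman–Pearson lemma, rejecting on $(x,\infty)$ is optimal, which is (3). In particular, $f_t(\alpha)=F(F^{-1}(\alpha)-t)$ on $(0,1)$.

The map $y\mapsto t-y$ exchanges the laws of $N$ and $N+t$, so $f_t$ is symmetric. Applying (3) twice gives $f_s\circ f_t=f_{s+t}$ on $(0,1)$, and hence on $[0,1]$ by continuity. For $t>0$ we have $f_t(1/2)=F(-t)<1/2$, so $f_t$ is nontrivial. As $t\downarrow0$, continuity of $F$ gives $f_t\to\mathrm{Id}$ on $[0,1)$, and $1\ge f_t(1)\ge f_t(\alpha)$ gives convergence at $1$.

Finally, $N/s$ is symmetric and log-concave, with cdf $F(s\,\cdot)$ and quantile function $F^{-1}/s$. For $0\le m\le1$ we have $T(N/s,N/s+m)=f_{sm}\ge f_s$, with equality at $m=1$. Property 3 of Definition 2.1 is the formula $f_s(\alpha)=F(F^{-1}(\alpha)-s)$. ∎

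**Proof of Theorem 3.2.** Part 1 is contained in Lemma A.3.

*Existence.* By (4) and Lemmas A.1 and A.2, $F^*$ is a symmetric cdf with a log-concave density. Let $N\sim F^*$. By Lemmas A.1 and A.3, both $\{f_t\}$ and $\{T(N,N+t)\}$ satisfy (3) with $F=F^*$. They therefore agree on $(0,1)$, and so on $[0,1]$. Lemma A.3 now shows that $F^*(s\,\cdot)$ is a log-concave CND for $f_s$ and that $F^*$ generates $\{f_t\}$.

*Convergence.* Let $F_s$ be any CND for $f_s$. We first rederive the recurrence of Awan and Vadhan [2023]:
$$F_s(x-1)=f_s(F_s(x))\qquad\text{whenever }F_s(x)<1.$$
The test that rejects on $(x,\infty)$ gives "$\ge$". For "$\le$", note that $f_s(\alpha)=F_s(F_s^{-1}(\alpha)-1)\ge F_s(x-1)$ when $F_s(x)<\alpha<1$, and let $\alpha\downarrow F_s(x)$.

Starting from $F_s(0)=1/2$, the recurrence gives
$$F_s(-k)=f_{ks}(1/2)=F^*(-ks),\qquad k=0,1,2,\dots \tag{7}$$
By symmetry, $F_s(\cdot/s)$ and $F^*$ agree on all of $s\mathbb Z$. Both are monotone, so on $[(k-1)s,ks]$ both take values in $[F^*((k-1)s),F^*(ks)]$. By (5), this interval has length at most $1-2f_s(1/2)$.

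*Uniqueness.* If $H(s\,\cdot)$ is a CND for $f_s$ for every $s>0$, then (7) with $k=1$ gives $H(-s)=F^*(-s)$ for every $s>0$. If instead $H$ is a log-concave CND generating $\{f_{st}\}$, then $H(-t)=f_{st}(1/2)=F^*(-st)$ for every $t\ge0$. In both cases, symmetry determines the remaining values of $H$. ∎

### A.2 Proofs of the remaining results

**Proof of Proposition 3.4.** 1) Since $\kappa(f)=0$, every $u_n$ is positive. Put $d_n=\log(u_{n-1}/u_n)$, which is positive by (2). We have $\liminf d_{n+1}/d_n\le1$. Otherwise $\log(1/u_n)\ge d_n$ would grow geometrically, forcing $\kappa(f)>0$.

Let $F$ and $H$ be log-concave CNDs for $f$. By Lemma A.3, each satisfies (3) for a divisible family with $f_1=f$, so $F(-n)=H(-n)=u_n$. By symmetry, both take all their values in $(0,1)$. By Lemma A.2, $\log F$ and $\log H$ are concave on $\mathbb R$. Each has chord slope $d_{n+1}$ on $[-n-1,-n]$ and $d_n$ on $[-n,-n+1]$.

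Fix $x\in[0,1]$. Since $F$ and $H$ agree at $0$ and $1$, there is $y\in[0,1]$ with $F(y)=H(x)$. Applying $f^{\circ n}$ gives $F(y-n)=H(x-n)$. By concavity, for $n\ge1$ the number
$$\log H(x-n)-\log u_n=\log F(y-n)-\log u_n$$
lies in both $[xd_n,xd_{n+1}]$ and $[yd_n,yd_{n+1}]$. Thus $x\le y\,d_{n+1}/d_n$ and $y\le x\,d_{n+1}/d_n$ for all $n\ge1$, which forces $x=y$. Hence $F(x-n)=H(x-n)$ for all $x\in[0,1]$ and $n\ge0$. By symmetry, $F=H$.

2) Let $N\sim F$ have density proportional to $\exp(-\cosh\lambda x)$, and let $f=T(N,N+1)$. Then $u_n=F(-n)$, and for some constants $c,C>0$,
$$c\,e^{-\cosh\lambda(n+1)}\le F(-n)\le C\,e^{-(\cosh\lambda n)/2}.$$
So $\kappa(f)=\lambda$.

For $0<\eta<1/(2\pi)$, put $h(x)=x+\eta\sin2\pi x$ and $H=F\circ h$. Since $h$ is odd and $h'>0$, $H$ is a symmetric cdf with a smooth, positive density. Using $|\sinh|\le\cosh$,
$$\begin{aligned}(-\log H')''&=\lambda^2(h')^2\cosh(\lambda h)+\lambda h''\sinh(\lambda h)-(\log h')''\\&\ge\big(\lambda^2(h')^2-\lambda|h''|\big)\cosh(\lambda h)-|(\log h')''|.\end{aligned}$$
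As $\eta\to0$, we have $h'\to1$, $h''\to0$ and $(\log h')''\to0$ uniformly. Since $\cosh\ge1$, the right side is positive everywhere for all small $\eta$. For such $\eta$, the density $H'$ is log-concave.

Let $\tilde N\sim H$. Since $h(x-1)=h(x)-1$, Lemma A.3 gives
$$T(\tilde N,\tilde N+1)(H(x))=H(x-1)=F(h(x)-1)=f(H(x)).$$
So $T(\tilde N,\tilde N+1)=f$, and by the same lemma $H$ is a log-concave CND for $f$. Distinct values of $\eta$ give distinct $H$, because $F$ is strictly increasing. ∎

**Proof of Theorem 4.1.** Suppose that $N$ satisfies both properties. Apply property 1 to the test that rejects outside a Borel set $A$. This gives $\Pr(N\in A)\le e^\epsilon\Pr(N+w\in A)$ whenever $\|w\|\le1$. Averaging over $w$ uniform in the unit ball shows that $N$ gives no mass to Lebesgue-null sets. So $N$ has a density $g$, and for each $\|w\|\le1$,
$$g(x)\le e^\epsilon g(x+w)\qquad\text{for almost every }x. \tag{8}$$

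Property 2 forces $v\ne0$. Choose $z\notin\mathrm{span}(v)$ with $\|z\|\le1/2$, and set $a=z-v/2$ and $b=z+v/2$. These vectors are linearly independent, and $a$, $b$ and $b-a=v$ all lie in the unit ball. Let $m(x)$ and $M(x)$ be the minimum and maximum of $g(x+a)$ and $g(x+b)$. By (8), we have $g\le e^\epsilon m$ and $M\le e^\epsilon m$ almost everywhere.

The integral $\int m=\int\min\{g(y),g(y-v)\}\,dy$ is the smallest sum of the two error probabilities for testing $N$ against $N+v$. By property 2,
$$\int m=\min_\alpha\{1-\alpha+f_{\epsilon,0}(\alpha)\}=\frac2{1+e^\epsilon},\qquad\text{so}\qquad\int M=2-\int m=e^\epsilon\int m.$$
Therefore $M=e^\epsilon m\ge g$ almost everywhere.

Let $\Lambda=\mathbb Za+\mathbb Zb$ and $S(x)=\sum_{\ell\in\Lambda}g(x+\ell)$. The $\Lambda$-translates of any sufficiently small ball are disjoint, so $S$ has integral at most $1$ over each such ball. Thus $S<\infty$ almost everywhere. Since $\Lambda$ is countable, we can choose $x$ such that $g(x)>0$, $S(x)<\infty$, and $M\ge g$ at every point of $x+\Lambda$.

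Starting at $x$, repeatedly add whichever of $a$ and $b$ gives the larger value of $g$. The points visited are distinct elements of $x+\Lambda$, and $g\ge g(x)>0$ at each of them. Hence $S(x)=\infty$, a contradiction. ∎
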